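# Sparse Mixing and Sufficient Changes Force the Yang–Baxter Structure of Independence-Preserving Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A few exceptional maps turn independent random variables into independent random variables. The classical smooth examples, due to Kac and Bernstein, Lukacs, and Matsumoto and Yor, each do so for a three-parameter family of laws. Sasada and Uozumi found that most known examples derive from Yang–Baxter maps, which left open why this happens and whether examples of another kind exist. We settle this question for smooth positive densities. A genuinely mixing map of two variables preserves independence for at most a three-parameter family. It attains three parameters exactly when it is, in suitable coordinates, the Yang–Baxter map of a pair of conics, and one formula then gives all the densities. With two parameters, the map can contain an arbitrary function. The planar result follows from a structure theorem in every dimension. The extension to lattices uses an idea from disentangled representation learning: sparse mixing reduces a lattice of any size to single gates, and a few distribution changes make each gate rigid. We also construct multivariate independence-preserving maps from directed graphs.

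## 1 Introduction

A bijection $F$ is *independence preserving* if some random vector $\mathbf x$ with independent, nondegenerate components has an image $F(\mathbf x)$ with independent components. The map $(x+y,x-y)$ does this for normal variables (Kac, 1939; Bernstein, 1941), and $(x+y,x/(x+y))$ does it for gamma variables (Lukacs, 1955). Matsumoto and Yor (2001) found an example with generalized inverse Gaussian (GIG) laws. Such maps supply the stationary measures of solvable polymers (Chaumont and Noack, 2018) and of discrete KdV and Toda lattices (Croydon and Sasada, 2020).

Earlier work follows two lines. The first fixes a map and determines its laws (Bao and Noack, 2021; Letac and Wesołowski, 2024; Koudou and Wesołowski, 2025). The second looks for the maps. Koudou and Vallois (2012) and Chaumont and Noack (2018) classify them within ansätze containing one unknown function of one variable. Sasada and Uozumi (2024) show that the main quadrirational Yang–Baxter maps on the positive quadrant preserve independence, and that most known examples are their special cases or limits. Appendix B gives further comparisons.

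These results all start from a formula for the map. They do not explain why an equation from integrable systems should govern a probabilistic property, or why the number three keeps recurring. This leaves a question: *must a smooth map that preserves independence for as many laws as the classical examples be a Yang–Baxter map?*

We prove that it must. Our extension to lattices uses the observation of Li et al. (2025) that sparse mixing and distribution changes complement each other in nonlinear independent component analysis. Sparsity deletes unknowns from the differentiated change-of-variables identity, so fewer changes suffice to determine the rest. An independence-preserving map is a failure of identifiability in that problem, and we use the same identity to describe the failures.

Sparsity isolates each gate of a lattice (Theorem 1). At a gate with $n$ inputs, $n+1$ changes force a configuration of lines and conics (Theorem 2). For $n=2$ this gives the classification (Theorem 3), and the number of changes cannot be lowered (Proposition 1).

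## 2 Preliminaries

A *gate* is a $C^\infty$ diffeomorphism $F$ between two products of $n\ge2$ open intervals.

| Symbol | Meaning |
|---|---|
| $w_1,\dots,w_n$ | the inputs $x_1,\dots,x_n$ |
| $w_{n+1},\dots,w_{2n}$ | the outputs $F_1(\mathbf x),\dots,F_n(\mathbf x)$ |
| $\varepsilon_i$ | $+1$ for an input, $-1$ for an output |
| $[P]$ | the projective point of a nonzero vector $P$ |

**Definition 1 (Solutions and Changes).** A *solution* of $F$ is a product $\prod_{i\le n}p_i(x_i)$ for which
$$\prod_{i\le n}p_i(w_i)=|\det DF(\mathbf x)|\prod_{i>n}p_i(w_i),\tag{1}$$
with all $p_i$ smooth and positive. We do not require integrability. Modulo constants, the logarithms of the solutions form an affine space, if there are any. Its dimension is $r(F)$, and differences of its elements are *changes*.

The normalized integrable solutions are exactly the smooth positive product laws that $F$ maps to product laws.

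**Definition 2 (Two-Conic Map).** Let $K_1,K_2$ be real quadratic forms on $\mathbb R^3$ with $K_1K_2$ square-free. Pairs of lines are allowed as conics. A gate with $n=2$ is a *two-conic map* if, possibly after exchanging its outputs, there are immersions $\pi_i$ of the four intervals into $\mathbb{RP}^2$ such that:

- $\pi_1,\pi_3$ lie on $K_1=0$, and $\pi_2,\pi_4$ lie on $K_2=0$;
- for every $\mathbf x$, the four points $\pi_i(w_i)$ are distinct and form the intersection of $K_1K_2=0$ with a line.

Thus the line through the two inputs meets the conics again in the two outputs. Adler, Bobenko and Suris (2004) prove that the maps $R_{ij}$ built in this way from three nonsingular conics of a pencil satisfy the Yang–Baxter equation
$$R_{23}\circ R_{13}\circ R_{12}=R_{12}\circ R_{13}\circ R_{23}.$$
Over $\mathbb C$, two nonsingular conics give one of their five normal forms $F_{\rm I},\dots,F_{\rm V}$. The equation extends to pairs of lines by continuity.

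## 3 Rigidity from Sparse Mixing and Sufficient Changes

### 3.1 Localization by Sparse Mixing

A *lattice* has cells $c\in\{1,\dots,L_1\}\times\dots\times\{1,\dots,L_n\}$. Each axis-parallel line of cells carries one variable, which enters at the boundary and visits the cells in increasing order. A gate $F_c$ updates the $n$ variables passing through $c$. Its $k$th input and output belong to the line in direction $k$. Gates may differ between cells, provided their intervals match along each line.

**Theorem 1 (Localization).** *Assume:*

- ***A1 (Smooth Product Law).*** *The boundary variables are independent, with smooth positive densities.*
- ***A2 (Transmission).*** *The diagonal entries of every $DF_c$ vanish nowhere.*

*Then the variables leaving the lattice are independent if and only if every gate has independent inputs and independent outputs.*

**Intuition.** Take the boundary variables on two lines that cross at the last cell. No other cell depends on both. Their mixed derivative therefore removes all other gates from the log-density identity. This is the mechanism of Li et al. (2025), and it makes the number of changes we need independent of the size of the lattice. The proof is in Appendix A.1.

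### 3.2 Structure of a Gate under Sufficient Changes

Given solutions $p^0,\dots,p^{n+1}$ of a gate, define the *score curves*
$$P_i(w)=\frac{d}{dw}\Big(\log\frac{p_i^u(w)}{p_i^0(w)}\Big)_{u=1}^{n+1}\in\mathbb R^{n+1},\qquad i=1,\dots,2n.$$

**Theorem 2 (Lines and Conics).** *Assume that the following hold at every $\mathbf x$:*

- ***A3 (Genuine Mixing).*** *Each column of $DF(\mathbf x)$ has at least two nonzero entries.*
- ***A4 (Sufficient Changes).*** *For each $i\le n$, the vectors $P_1(x_1),\dots,P_n(x_n),P_i'(x_i)$ are linearly independent.*

*Then each $[P_i]$ is an immersion into a line or an irreducible conic of $\mathbb P^n$. Each such line carries exactly one score curve. Each such conic carries exactly two, one from an input and one from an output.*

*The hyperplane through the $n$ input points meets the union of these lines and conics exactly in the $2n$ points $[P_i(w_i)]$. In rational parameters on the lines and conics, $F$ is birational.*

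**Intuition.** The changes alone force the score curves to be algebraic, as in the classical theory of Lie and Wirtinger. Equation (1) adds a condition on volume: a ratio of two Vandermonde determinants must factor into functions of single points. If two inputs lay on the same component, we could move them together along a secant that becomes tangent. The ratio would tend to zero while the logarithm of every factor stayed bounded. The same applies to two outputs, so no component has degree above two. The proof is in Appendices A.2 and A.3.

**Discussion of the assumptions.** A3 says that each input affects at least two outputs. Some such condition is necessary, since component-wise maps preserve every product law. A4 uses $n+2$ laws, whereas the usual identifiability theorem uses $2n+1$ (Hyvärinen et al., 2019). In the plane, A4 follows from affine independence of the log-densities.

### 3.3 Complete Classification for Two Variables

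On the smooth part of a quartic $G=K_1K_2=0$, define $\omega$ by $z\times dz=\omega\,\nabla G(z)$. In the chart $z=(1,\xi,\eta)$ this reads $\omega=d\xi/G_\eta$. For $\theta\in\mathbb R^3$, both $(\theta\cdot z)\omega$ and $|K_1+K_2|^{1/2}|\omega|$ are unchanged by rescaling $z$.

**Theorem 3 (Three Parameters Characterize Two-Conic Maps).** *Let $F$ be a gate with $n=2$ satisfying A3.*

1. *If $F$ has a solution, then $r(F)\le3$.*
2. *$F$ has solutions with $r(F)=3$ if and only if it is a two-conic map.*
3. *In that case all its solutions are given by*
$$p_i(w_i)\,|dw_i|\ \propto\ |K_1+K_2|^{1/2}\,|\omega|\,\exp\Big(\varepsilon_i\int(\theta\cdot z)\,\omega\Big),\qquad\theta\in\mathbb R^3,\tag{2}$$
*evaluated along $[z]=\pi_i(w_i)$.*

The proof is in Appendix A.4. For $n=2$, A3 implies A2, so Theorems 1 and 3 combine as follows.

**Corollary 1 (Four Laws Suffice on Any Planar Lattice).** *Let all gates of a planar lattice satisfy A3. Suppose that four boundary laws satisfying A1 each produce independent outputs. Then every gate whose four input log-densities are affinely independent modulo constants is a two-conic map.*

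Three laws are not enough. The next example uses a map of the form studied by Koudou and Vallois (2012).

**Proposition 1 (Two Parameters Allow an Arbitrary Function).** *Let $\varphi$ be a decreasing, strictly convex diffeomorphism of $(0,\infty)$, with inverse $\psi$. Then*
$$F(x,y)=\big(x+\varphi(y),\ y-\psi(x+\varphi(y))\big)$$
*is a gate of $(0,\infty)^2$ satisfying A3. It preserves independence for a two-parameter family of probability laws. For $\varphi(y)=y^{-\sqrt2}$, it is not a two-conic map.*

The proof is in Appendix A.5.

## 4 A General Construction of Independence-Preserving Maps

Theorem 2 suggests building maps by joining conics along a graph. Take a strongly connected directed graph on $n$ vertices, with no loops and with parallel edges allowed. Suppose each vertex $v$ has two outgoing edges $e(v,1),e(v,2)$ and two incoming edges $e(v,3),e(v,4)$. Choose reals $z_{v1}<\dots<z_{v4}$, and put $\sigma=(1,1,-1,-1)$.

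A *circulation* is an edge function $\theta$ with $\sum_k\sigma_k\theta_{e(v,k)}=0$ at every vertex. Circulations form a space of dimension $n+1$. Define
$$R_v^\theta(z)=\sum_{k=1}^4\frac{\sigma_k\theta_{e(v,k)}}{z-z_{vk}}.$$

**Proposition 2 (Maps from Directed Graphs).** *For each $s\in\prod_v(z_{v1},z_{v2})$ there is a positive circulation $\rho$, unique up to scale, with $R_v^\rho(s_v)=0$ for all $v$. Each $R_v^\rho$ has exactly one other zero, $t_v\in(z_{v3},z_{v4})$, and $s\mapsto t$ is a gate.*

*For every circulation $\theta$ with all $\theta_e>-1/2$, this gate maps independent variables to independent variables, with respective densities proportional to*
$$\prod_k|s_v-z_{vk}|^{\sigma_k\theta_{e(v,k)}-1/2}\qquad\text{and}\qquad\prod_k|t_v-z_{vk}|^{-\sigma_k\theta_{e(v,k)}-1/2}.$$

The proof is in Appendix A.6. It also shows that the conic case of Theorem 2 occurs for every $n\ge3$. The construction is an analogue, for generalized beta laws, of the time reversal of Dirichlet environments (Sabot, 2011).

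## 5 Examples

Differentiating the listed changes in each input and output variable gives the quartic of each classical map.

| Map | Basis of changes | Quartic | Input laws |
|---|---|---|---|
| $(x+y,\ x-y)$ | $x,\ y,\ (x^2+y^2)/2$ | $z_1z_2(z_1-z_2)(z_1+z_2)$ | normal |
| $(x+y,\ \frac{x}{x+y})$ | $\log x,\ \log y,\ x+y$ | $z_1z_2z_3(z_1-z_2)$ | gamma |
| $(y\frac{1+\beta xy}{1+\alpha xy},\ x\frac{1+\alpha xy}{1+\beta xy})$ | $\log xy,\ \alpha x+\frac1y,\ \frac1x+\beta y$ | $(z_2z_3+\alpha z_1^2)(z_2z_3+\beta z_1^2)$ | GIG |

The last row is the discrete KdV map, with distinct $\alpha,\beta>0$. At $\beta=0$ one conic splits into two lines, which gives the Matsumoto–Yor property.

## 6 Conclusion

Among smooth, genuinely mixing maps of two variables, three parameters is the maximum, and reaching it is equivalent to the two-conic Yang–Baxter structure. Sparse mixing carries this conclusion to lattices of any size. The results assume smooth positive densities, so they do not cover discrete laws or piecewise linear maps. Whether (2) is integrable must be checked for the chosen arcs and parameters.

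## Appendix A: Proofs

### A.1 Localization

If every gate has independent outputs, applying the gates one at a time preserves a product law.

For the converse, let $\mathcal D$ be a set of cells that is downward closed in the coordinatewise order. Suppose the law after applying the gates of $\mathcal D$ is a product. Let $c$ be maximal in $\mathcal D$. We show that the law after $\mathcal D\setminus\{c\}$ is also a product. Downward induction then proves the theorem.

Let $s_1,\dots,s_n$ be the inputs of $F_c$. Undoing this gate, the log-density after $\mathcal D\setminus\{c\}$ has the form $S(s)+\sum_mg_m(y_m)$, where the $y_m$ are the remaining variables. The boundary log-density therefore equals
$$S(s)+\sum_mg_m(y_m)+\sum_{c'\in\mathcal D\setminus\{c\}}\log|\det DF_{c'}|.\tag{3}$$

Let $x_k$ be the boundary variable on the line through $c$ in direction $k$. It can affect a cell $c'$ only if $c'_m\ge c_m$ for all $m\ne k$. This has three consequences.

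- For $k\ne l$, the only cell of $\mathcal D$ affected by both $x_k$ and $x_l$ is $c$. Hence no term of (3) other than $S(s)$ depends on both.
- For $m\ne k$, the variable $s_m$ does not depend on $x_k$.
- The derivative $\partial s_k/\partial x_k$ is a product of diagonal Jacobian entries along the line, and is nonzero by A2.

The mixed derivative of the boundary log-density is zero by A1. Thus
$$0=\frac{\partial^2S}{\partial s_k\partial s_l}\,\frac{\partial s_k}{\partial x_k}\,\frac{\partial s_l}{\partial x_l}\qquad(k\ne l).$$
All mixed derivatives of $S$ vanish on a box, so $S$ is a sum of functions of one variable. ∎

### A.2 A Tangency Lemma

Let $G(\xi,\eta)$ be a square-free complex polynomial of degree $d\ge2$. Let $\Lambda\subset\mathbb C^2$ be the set of $(a,b)$ for which $G(z,az+b)$ has $d$ distinct roots. Assume $(0,0)\in\Lambda$, and label the nearby roots $\xi_1,\dots,\xi_d$. Index $i$ belongs to the irreducible component containing $(\xi_i,a\xi_i+b)$.

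**Lemma 1.** *Suppose that constants $c_{ik}$ and smooth complex-valued functions $\phi_i$ satisfy*
$$\sum_{i<k}c_{ik}\log(\xi_i-\xi_k)=\sum_i\phi_i,\qquad\partial_a\phi_i=\xi_i\,\partial_b\phi_i\tag{4}$$
*for real $(a,b)$ near $(0,0)$. Then $c_{ik}=0$ whenever $i$ and $k$ belong to the same component.*

*Proof.* **Continuation.** Put $Y=(\partial_b^m\phi_i)_{i\le d,\ 0\le m\le d-2}$. For $0\le j\le d-1$, apply $\partial_a^j\partial_b^{d-1-j}$ to the first equation of (4), and use the second to remove the $a$-derivatives. This expresses $\sum_i\xi_i^j\,\partial_b^{d-1}\phi_i$ as an affine function of $Y$. The Vandermonde matrix is invertible, so each $\partial_b^{d-1}\phi_i$ is affine in $Y$. We obtain a system
$$dY=\Omega Y+\Omega_0$$
whose coefficients are holomorphic on any ball in $\Lambda$, once the roots are labelled there.

Solving this linear system along segments from the base point extends $Y$ holomorphically to any such ball containing that point. By the identity theorem, (4) persists. Repeating the argument, we can continue (4) along every path in $\Lambda$.

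**Approaching a tangent.** Let $i\ne k$ belong to a component $Z$, which then has degree at least two. Near a general point, $Z$ is a graph $\eta=\gamma(\xi)$ with $\gamma''(s_0)\ne0$. Its tangent there meets $G=0$ in $d-2$ further distinct affine points. This is the standard fact that a general tangent to a reduced complex plane curve is simple.

The pairs of distinct points of $Z$ whose joining line lies in $\Lambda$ form a nonempty Zariski-open subset of the irreducible variety $Z\times Z$. This subset is path connected. We may therefore continue (4) until $\xi_i=s$ and $\xi_k=t$, with $(s,t)$ in
$$U=\{(s,t)\in B:\ \operatorname{Re}(s-t)>0\},$$
where $B$ is a small ball about $(s_0,s_0)$. Since $U$ is convex, all terms of (4) are single-valued on it.

The secant has $a=(\gamma(s)-\gamma(t))/(s-t)$ and $b=\gamma(s)-as$. These functions and the other roots are holomorphic on $B$. At the center, $a_s=a_t=\gamma''(s_0)/2\ne0$. By (4), $d\phi_l$ is a multiple of
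$$db+\xi_l\,da=(\xi_l-t)a_s\,ds+(\xi_l-s)a_t\,dt.$$
Hence $\phi_l$ is annihilated by $V_l$, where $V_i=-\partial_t$, $V_k=\partial_s$, and
$$V_l=\frac{(\xi_l-s)a_t\,\partial_s-(\xi_l-t)a_s\,\partial_t}{(\xi_l-s)a_t+(\xi_l-t)a_s}\qquad(l\ne i,k).$$
After shrinking $B$, each $V_l$ is holomorphic on $B$ and satisfies $V_l(s-t)=1$.

Flowing along $V_l$ for a small fixed positive time carries all points of $U$ near the center, within $U$, into a compact subset of $U$. The value of $\phi_l$ does not change along the flow. So every $\phi_l$ is bounded in $U$ near the center. Every logarithm in (4) other than $\log(s-t)$ is also bounded there. This forces $c_{ik}=0$. ∎

### A.3 Lines and Conics

**Step 1: two identities.** Let $f_i=(\log p_i^u/p_i^0)_{u=1}^{n+1}$, so that $P_i=f_i'$. Dividing the instances of (1) gives $\sum_i\varepsilon_if_i(w_i)=0$. Therefore
$$\sum_{i=1}^{2n}\varepsilon_iP_i\,dw_i=0.\tag{5}$$
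Equivalently, $P_i=\sum_j(\partial F_j/\partial x_i)P_{n+j}$ for $i\le n$. By A4, the input scores and the output scores are two bases of one hyperplane $H(\mathbf x)$. By A3, the $2n$ points $[P_i]$ are distinct.

Let $h$ be a covector with kernel $H(\mathbf x)$, and put $\tau_i=h\cdot P_i'(w_i)$. With $h$ held fixed, the function $\sum_{i\le n}h\cdot f_i=\sum_{i>n}h\cdot f_i$ has a critical point at $\mathbf x$. Its Hessians in the two coordinate systems satisfy
$$\operatorname{diag}(\tau_1,\dots,\tau_n)=DF^\top\operatorname{diag}(\tau_{n+1},\dots,\tau_{2n})\,DF.\tag{6}$$
The left side is invertible by A4, so all $\tau_i$ are nonzero. Thus every $[P_i]$ is an immersion transverse to $H(\mathbf x)$. Taking determinants in (6) and using (1) gives
$$\sum_i\varepsilon_i\log|\tau_i|=2\sum_i\varepsilon_i\log p_i^0(w_i).\tag{7}$$

Fix a point and its covector $h^\circ$. For $h$ near $h^\circ$, the implicit function theorem gives a unique nearby root $w_i(h)$ of $h\cdot P_i=0$. The input $\mathbf x=(w_i(h))_{i\le n}$ has $H(\mathbf x)=\ker h$. By uniqueness, its outputs are the remaining $w_i(h)$. So (5) and (7) hold as identities in $h$ on an open set.

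**Step 2: the score curves are algebraic.** Choose real covectors $\ell_0,\ell_1$ and put
$$\xi_i=\frac{\ell_1\cdot P_i}{\ell_0\cdot P_i},\qquad\eta_i=\frac{h^\circ\cdot P_i}{\ell_0\cdot P_i}.$$
For a general choice, the denominators are nonzero and the $\xi_i$ are distinct near the base point. Restrict to $h=h^\circ-a\ell_1-b\ell_0$. Then $w_i(a,b)$ solves $\eta_i=a\xi_i+b$. With primes denoting derivatives in $w_i$,
$$(\eta_i'-a\xi_i')\,dw_i=db+\xi_i\,da,\qquad\tau_i=(\ell_0\cdot P_i)(\eta_i'-a\xi_i').\tag{8}$$

Put $\lambda_i=\varepsilon_i(\ell_0\cdot P_i)\,\partial_bw_i\ne0$ and $m_k=\sum_i\lambda_i\xi_i^k$. The form
$$m_k\,db+m_{k+1}\,da=\sum_i\varepsilon_i\,\xi_i^k\,(\ell_0\cdot P_i)\,dw_i$$
is closed, because each summand involves only one $w_i$. Hence $\partial_bm_{k+1}=\partial_am_k$. By (5), $m_0=0$, so $\partial_b^km_k=\partial_a^km_0=0$. Each $m_k(0,b)$ is therefore a polynomial in $b$.

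Write $\prod_i(z-\xi_i)=z^{2n}+\sum_{j<2n}e_jz^j$. Its coefficients satisfy
$$\sum_{j<2n}m_{k+j}\,e_j=-m_{k+2n},\qquad0\le k<2n.$$
The determinant of this system is $\prod_i\lambda_i\prod_{i<k}(\xi_i-\xi_k)^2\ne0$. At $a=0$, the $e_j$ are thus rational in $b$ and regular at $b=0$. The simple roots $\xi_i$ are analytic algebraic functions of $b=\eta_i$.

Letting $\ell_1$ run through a basis of admissible covectors, we get the same conclusion for every affine coordinate of $[P_i]$. So $[P_i]$ lies locally on an irreducible complex algebraic curve $C_i$. Distinct irreducible curves share no arc, and the interval of $w_i$ is connected. Hence one curve $C_i$ contains all of $[P_i]$.

**Step 3: the degrees.** Let $C=\bigcup_iC_i$ have degree $d$. Choose $h^\circ,\ell_0,\ell_1$ afresh, so that $\ker h^\circ$ meets $C$ in $d$ distinct points, at which $\ell_0\ne0$ and the values of $\xi$ are distinct. General real choices in our open set have these properties.

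The projection $(\xi,\eta)$ maps $C$ to a plane curve of degree at most $d$ that meets $\eta=0$ in exactly $d$ points. It therefore preserves the degree of each component and keeps the components distinct. Let $G=0$ be the reduced equation of the image, and put $\Gamma(z)=G(z,az+b)$. Extend $\xi_1,\dots,\xi_{2n}$ to the list of all $d$ roots of $\Gamma$, and set $\varepsilon_i=0$ for $i>2n$.

The tangent vector $(\xi_i',\eta_i')$ is a nonzero multiple of $(G_\eta,-G_\xi)$, and the multiple depends only on $w_i$. By (8), $\tau_i$ is a nonzero function of $w_i$ times
$$G_\xi+aG_\eta=\Gamma'(\xi_i)=\kappa(a)\prod_{k\ne i}(\xi_i-\xi_k),$$
where $\kappa(a)$ is the leading coefficient of $\Gamma$. Since $\sum_i\varepsilon_i=0$, the factor $\kappa(a)$ cancels in (7). We obtain
$$\sum_{i<k}(\varepsilon_i+\varepsilon_k)\log(\xi_i-\xi_k)=\sum_{i\le2n}\phi_i(w_i)$$
for smooth functions $\phi_i$. By (8), these satisfy $\partial_a\phi_i=\xi_i\partial_b\phi_i$.

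Lemma 1, with $\phi_i=0$ for $i>2n$, now gives $\varepsilon_i+\varepsilon_k=0$ for any two indices on the same component. A component has as many indices as its degree, and at least one of them has $\varepsilon_i\ne0$. Three pairwise opposite numbers must all vanish, so the degree is at most two. A conic carries one input and one output, and a line carries one index. In particular, $d=2n$.

By transversality, $H(\mathbf x)$ contains no component. Bézout's theorem shows that the $2n$ points $[P_i(w_i)]$ are its entire intersection with $C$.

Finally, parametrize each line and conic rationally. The hyperplane depends rationally on the input parameters. Each output parameter is either the root of a linear equation or the second root of a quadratic whose first root is an input parameter. So $F$ is rational in these parameters, and by symmetry so is $F^{-1}$. ∎

### A.4 Classification for Two Variables

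**The bound.** A change gives scalar functions with $\sum_{i=1}^4\varepsilon_if_i(w_i)=0$. By A3, the covectors $dw_i$ are pairwise independent. Hence any three of their squares, and all four of their cubes, are linearly independent. Differentiating once and twice gives
$$\sum_i\varepsilon_if_i'\,dw_i=0,\qquad\sum_i\varepsilon_i\big(f_i''\,(dw_i)^2+f_i'\,\nabla^2w_i\big)=0.\tag{9}$$
These are five independent conditions on $Y=(f_i',f_i'')_i\in\mathbb R^8$.

A third differentiation expresses every $f_i'''$ linearly in $Y$. Thus $Y$ solves a homogeneous linear differential system, and its value at one point determines the change modulo constants. This proves $r(F)\le3$.

**Equality gives two conics.** If $r(F)=3$, then at every point each vector satisfying (9) comes from a change. The pair $(f_1',f_2')$ can therefore take any value, so $P_1$ and $P_2$ are independent.

A nonzero $h$ annihilating both gives a nonconstant change with all $f_i'=0$ at that point. Its second derivatives form a nontrivial relation among the four squares $(dw_i)^2$, so all of them are nonzero. This is A4. Apply Theorem 2, and pair each input line with an output line to form a degenerate conic. The result is Definition 2.

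**Two conics give all the solutions.** Let $F$ be a two-conic map and put $G=K_1K_2$. Near any input, choose an affine chart containing the four points, in which their line is $\eta=a\xi+b$. A change of chart alters $\omega$ only by a common constant and the rescaling already noted.

Write $\Gamma(z)=G(z,az+b)=\kappa\prod_i(z-\xi_i)$ and $\xi_{ik}=\xi_i-\xi_k$. At the $i$th point,
$$\omega_i=-\frac{db+\xi_i\,da}{\Gamma'(\xi_i)}.$$
We have $\sum_i\xi_i^k/\Gamma'(\xi_i)=0$ for $k=0,1,2$, and $\theta\cdot z$ is affine in $\xi$ along the line. Writing $z^{(i)}$ for the four points, it follows that
$$\sum_i(\theta\cdot z^{(i)})\,\omega_i=0.\tag{10}$$
The formula for $\omega_i$ also gives
$$|\xi_{12}|\,|\omega_1\wedge\omega_2|=\frac{|da\wedge db|}{\kappa^2\,|\xi_{13}\xi_{14}\xi_{23}\xi_{24}|}=|\xi_{34}|\,|\omega_3\wedge\omega_4|.$$
On the line, $K_1$ has roots $\xi_1,\xi_3$ and $K_2$ has roots $\xi_2,\xi_4$. Hence
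$$\left|\frac{K_2(z^{(1)})K_1(z^{(2)})}{K_2(z^{(3)})K_1(z^{(4)})}\right|=\left|\frac{\xi_{12}\xi_{14}\,\xi_{21}\xi_{23}}{\xi_{32}\xi_{34}\,\xi_{41}\xi_{43}}\right|=\frac{\xi_{12}^2}{\xi_{34}^2}.$$

The last two displays show that (2) satisfies (1) when $\theta=0$. Equation (10) extends this to every $\theta$. The densities are smooth and positive, because four distinct intersections with a line are smooth points of the quartic.

If the change associated with some $\theta\ne0$ were constant, both input arcs would lie on the line $\theta\cdot z=0$. That line would be a common component of the conics, which is excluded. So the family has dimension three, and by the bound it contains every solution. ∎

### A.5 Two Parameters Are Not Enough

Write $(u,v)=F(x,y)$. The inverse is $y=v+\psi(u)$, $x=u-\varphi(y)$. Both maps preserve the positive quadrant, and $\det DF=1$. The four partial derivatives are
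$$1,\qquad\varphi'(y),\qquad-\psi'(u),\qquad1-\varphi'(y)/\varphi'(\psi(u)).$$
None vanishes, since $\psi(u)<y$ and $\varphi$ is strictly convex. For $\alpha,\beta>0$,
$$e^{-\alpha x}\cdot e^{-\alpha\varphi(y)-\beta y}=e^{-\alpha u-\beta\psi(u)}\cdot e^{-\beta v},$$
and all four factors are integrable.

Suppose $F$ is a two-conic map. By (2), both $dy$ and $\varphi'(y)\,dy$ are rational one-forms on an algebraic curve. Then $\varphi'$ and $\varphi''=d\varphi'/dy$ are rational functions on that curve, so they are algebraically dependent. For $\varphi(y)=y^{-\sqrt2}$, however, $\varphi''$ is a nonzero constant times $|\varphi'|^{\sqrt2}$. This is a contradiction. ∎

### A.6 Maps from Directed Graphs

Fix $s$ and put $r_k=1/(s_v-z_{vk})$. Both $r_3$ and $r_4$ lie strictly between $r_2$ and $r_1$, so each is a strict convex combination of them. Conservation at $v$, together with $R_v^\rho(s_v)=0$, says exactly that each incoming flow is divided between the outgoing edges with these convex weights.

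Thus $\rho$ is a stationary vector of an irreducible Markov chain on the edges. It is unique up to scale, can be taken positive, and depends smoothly on $s$.

Put $\Delta_v(z)=\prod_k(z-z_{vk})$. By conservation, $\Delta_vR_v^\rho$ has degree at most two. Also, $R_v^\rho$ changes sign on $(z_{v3},z_{v4})$. Hence
$$R_v^\rho(z)=\frac{c_v(z-s_v)(z-t_v)}{\Delta_v(z)},\qquad c_v\ne0,$$
with $t_v$ in that interval. Exchanging incoming and outgoing edges constructs the smooth inverse $t\mapsto s$. Call the resulting gate $F$.

Taking residues gives
$$\log|s_v-z_{vk}|+\log|t_v-z_{vk}|=\log\rho_{e(v,k)}-\log|c_v|+\text{const}.$$
Multiply by $\sigma_k\theta_{e(v,k)}$ and sum over $v$ and $k$. Conservation cancels the terms in $c_v$, and each edge occurs once with each sign. With $f_v^\theta(z)=\sum_k\sigma_k\theta_{e(v,k)}\log|z-z_{vk}|$, we obtain
$$\sum_vf_v^\theta(s_v)=-\sum_vf_v^\theta(t_v)+\text{const}.\tag{11}$$

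At a given $s$, take $\theta=\rho$. Both sides of (11) are then critical at that point. Comparing Hessians gives
$$\operatorname{diag}\Big(\frac{c_v(s_v-t_v)}{\Delta_v(s_v)}\Big)=DF^\top\operatorname{diag}\Big(\frac{c_v(s_v-t_v)}{\Delta_v(t_v)}\Big)DF.$$
Hence $(\det DF)^2=\prod_v\Delta_v(t_v)/\Delta_v(s_v)$. Together with (11), this is equation (1) for the stated densities. They are integrable when all $\theta_e>-1/2$. ∎

These gates satisfy A4, because $\rho$ is unique up to scale and each $s_v$ is a simple zero.

To see that A3 can hold too, take a directed cycle with every edge doubled and $n\ge3$. A circulation is determined by its total flow and the $n$ differences between parallel edges. The score $\theta\mapsto R_v^\theta(z)$ traces an irreducible conic, because every quadratic numerator occurs. It involves exactly the two differences adjacent to $v$, both with nonzero coefficients. So the $2n$ score points are distinct, which gives A3 by (5).

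## Appendix B: Related Works

**Independence-preserving maps.** Sasada and Uozumi (2024) is the closest work. They pass from explicit Yang–Baxter maps to independence. Theorem 3 supplies the converse and a uniform proof of the density identity. Several characterizations for individual maps, such as that of Letac and Wesołowski (2024), need no densities and are stronger than ours in that respect. Croydon and Sasada (2020) reduce invariance of i.i.d. laws on homogeneous infinite planar lattices to a local condition. Theorem 1 is a finite, inhomogeneous counterpart in every dimension.

**Web geometry.** A change is an abelian relation of the web formed by the input and output coordinates. In that language, the bound $r(F)\le3$ is Bol's bound, and (10) is Abel's theorem (Blaschke and Bol, 1938). Step 2 of Appendix A.3 adapts Darboux's method for the converse of Abel's theorem (see Griffiths, 1976; Henkin and Passare, 1999). Analytic continuation of abelian relations is also classical (Pereira and Pirio, 2015). That theory allows arbitrary quartics. The new ingredients here are the volume identity (7) and the tangency argument, which leave only lines and conics.

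**Nonlinear independent component analysis.** The second-order linear system for distribution changes appears in Hyvärinen et al. (2019). The idea of shrinking that system through sparse mixing is taken from Li et al. (2025). Our proof of Theorem 1 uses this idea but does not depend on their theorems.
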